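# How Many Clients Does Distributionally Robust Federated Learning Learn From?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning trains a model against all mixtures of client-wise Wasserstein balls. Its known guarantees certify the loss of the model, but do not say whether the model improves as clients join. We show that the improvement soon becomes logarithmic, whatever the radii. Consider $n$ clients with $N$ samples each and a shared $d$-dimensional parameter. For every convex loss and every smooth model with sub-Gaussian scores, the worst-case squared error is at least of order $d/(N(d+\log n))$, while pooling can achieve $d/(nN)$. For Gaussian regression with identical clients, we determine the excess risk under the best radii, up to a constant factor in most regimes and a factor $\log\log n$ in all. The pooled rate is attained only while $n\lesssim 1+d/\sqrt N$. Over a wide range beyond this threshold, zero radii give excess risk $(1+o(1))/\sqrt{N\log(n\sqrt N/d)}$, and no radii improve this order. The lower bounds rest on an identity for the Fisher information of the active clients. A relaxed selection rule recovers the pooled estimate and keeps a certificate of the same order.

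## I. Introduction

Clients join a federation because a model fitted to the data of many should be more accurate than one fitted to the data of one. When the client proportions at deployment are unknown, agnostic federated learning [3] and group distributionally robust optimization (DRO) [4] fit the model to the worst mixture of the empirical distributions. Small samples make these distributions unreliable. Liu, Li, You and Cherukuri [1], [2] therefore surround each one with a Wasserstein ball of client-specific radius and optimize against all mixtures of the balls, extending the fixed-weight construction of [5].

They prove that the optimal value certifies the true loss, give a federated algorithm for a penalized version, and test it on regression with a shared coefficient vector. Their bound on the certificate gap is governed by the largest radius and does not shrink as clients join. This leaves open whether the model itself improves, and whether the radii can be tuned so that it does.

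Existing analyses do not settle this question. The sample-complexity lower bounds for group DRO [6], [7] apply to all algorithms and rely on heterogeneous groups, so they do not detect a loss relative to pooling. Mo et al. [8] show at the population level that group DRO can collapse onto a group whose noise dominates, which cannot happen for identical clients. Meitz and Shapiro [9] derive asymptotics for sample minimax problems in fixed dimension. With one sample per client and zero radii, the estimator becomes Chebyshev regression, for which fixed-dimensional limits [10] and finite-sample bounds under bounded noise [11] are known. To our knowledge, no earlier result determines the joint dependence on the number of clients, the local sample size and the dimension, even at zero radius.

The mechanism is easy to describe informally. Sampling noise separates the empirical losses of identical clients by about $N^{-1/2}$, while refitting lowers one client's loss by only about $d/N$. The worst mixture therefore concentrates on a few unlucky clients. This paper makes three contributions.

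1. We bound the Fisher information carried by the solution of any worst-client convex program. This gives a ceiling on accuracy for every convex loss, Wasserstein order and choice of radii, including radii that clients compute from their own data (Theorem 4).
2. In Gaussian regression, we obtain upper and lower bounds for all $n$, $N$ and $d\ge2$, and the exact constant at zero radius (Theorems 5 and 6). The lower bound covers both formulations in [1].
3. We show that the loss of accuracy is not a necessary price of the certificate (Proposition 11).

Several tools are borrowed. Counting active constraints by Helly's theorem comes from scenario optimization [12], and conditioning on them parallels the theory of Poisson hulls [13]. We pass from information to error by a variant of the van Trees inequality [14], in the spirit of [15]. The upper bounds use the Gaussian min-max theorem [16], which also yields the logarithmic rate of basis pursuit [17].

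## II. Problem Statement

Client $i\in[n]$ holds a dataset $\mathcal D_i$ with empirical distribution $\widehat{\mathbb P}_i$, and the datasets are independent. The model $x$ ranges over a compact convex set $\mathcal X\subset\mathbb R^d$, and the loss $\ell(x,\xi)$ is convex in $x$. All norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, are absolute unless a subscript shows otherwise.

### A. Worst-case mixtures of local objectives

Let $\mathcal W_i$ be the $p$-Wasserstein ball of radius $\varepsilon_i$ around $\widehat{\mathbb P}_i$. Let $\mathcal W_{\mathrm G}$ be the set of all mixtures of members of $\mathcal W_1,\dots,\mathcal W_n$. By [1, Lemma 4], minimizing the worst-case loss over $\mathcal W_{\mathrm G}$ amounts to

$$\min_{x\in\mathcal X}\ \max_{i\in[n]} f_i(x) \tag{1}$$

with the first of the choices

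$$f_i(x)=\sup_{\mathbb Q\in\mathcal W_i}\mathbb E_{\mathbb Q}[\ell(x,\xi)],\qquad f_i(x)=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}[\ell(x,\xi)]-\rho_iW_p^p(\mathbb Q,\widehat{\mathbb P}_i)\big\}. \tag{2}$$

The second choice gives the penalized problem solved by the algorithm of [1].

More generally, we call $f_i$ a *local objective* if it is a continuous convex function on $\mathcal X$ that depends measurably on $\mathcal D_i$ alone. Under the assumptions of [1], this includes (2), even when $\varepsilon_i$ or $\rho_i$ is computed from $\mathcal D_i$. It also includes agnostic federated learning and minimax regret [8]. Throughout, $\widehat x$ is the minimizer of (1) of least norm.

### B. Regression with a shared coefficient vector

Our sharp results concern a homogeneous version of the regression experiment in [1]. Each client has $N$ independent samples $\xi=(\theta,y)$, where

$$\theta\sim\mathcal N(0,I_d),\qquad y=\theta^\top a+z,\qquad z\sim\mathcal N(0,1)\text{ independent of }\theta. \tag{3}$$

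We take $d\ge2$, $\|a\|=1$, $\mathcal X=\{\|x\|\le2\}$, $\ell(x,\xi)=(y-\theta^\top x)^2$ and $p=2$. Unlike [1], we do not truncate the sample space $\mathbb R^{d+1}$. The excess risk of $x$ is $\|x-a\|^2$.

Write $X_i$, $y_i$ and $z_i$ for the design matrix, responses and noise of client $i$. Set $\widehat\sigma_i(x)=\|y_i-X_ix\|/\sqrt N$ and $V(x)=\sqrt{1+\|x\|^2}$. The objectives (2) become

$$f_i(x)=\big(\widehat\sigma_i(x)+\varepsilon_iV(x)\big)^2,\qquad f_i(x)=\frac{\widehat\sigma_i(x)^2}{1-V(x)^2/\rho_i}. \tag{4}$$

The first formula is standard [18]. The residual is linear in $\xi$ with slope $V(x)$, so Minkowski's inequality gives an upper bound, which is attained by moving the samples along the gradient. The second follows by maximizing $(\widehat\sigma_i+\varepsilon V)^2-\rho_i\varepsilon^2$ over $\varepsilon$. Since $V^2\le5$ on $\mathcal X$, we require $\rho_i\ge6$, which keeps it finite.

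### C. Questions

1. **General limit:** How accurate can $\widehat x$ become as $n$ grows?
2. **Sharp rate:** What is its excess risk in (3) when the radii or penalties are tuned optimally?

## III. A Ceiling for All Convex Losses

In this section, $\mathcal D_i$ has a positive density $p_{i,a}$ that is continuously differentiable in a parameter $a$ from an open subset of $\mathbb R^d$. The score $s_i=\nabla_a\log p_{i,a}(\mathcal D_i)$ has mean zero and a locally bounded second moment. The rules that produce the local objectives do not depend on $a$.

### A. Information carried by the active clients

Fix a nonempty compact convex set $\mathcal K\subseteq\mathcal X$. For $I\subseteq[n]$, let $t_I=\min_{x\in\mathcal K}\max_{i\in I}f_i(x)$, with $t_\varnothing=-\infty$. Let $x_I$ be the minimizer of least norm, and put $\omega_I=(x_I,t_I)$. We abbreviate $\omega_{[n]}$ to $\omega$ and the index $[n]\setminus\{i\}$ to $-i$. The set of *active* clients is

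$$S=\{i:f_i(x_{[n]})=t_{[n]}\}.$$

**Lemma 1 (Active Clients).** *We have $S\subseteq I$ if and only if $f_j(x_I)<t_I$ for all $j\notin I$. In that case $\omega_I=\omega$.*

*Proof.* Suppose the inequalities hold. Then $t_{[n]}=t_I$, every minimizer for $[n]$ is a minimizer for $I$, and $x_I$ minimizes both problems. Hence $\omega_I=\omega$ and $S\subseteq I$.

Conversely, let $S\subseteq I$ and suppose $x_I\ne x_{[n]}$. Then either $t_I<t_{[n]}$, or $t_I=t_{[n]}$ and $\|x_I\|<\|x_{[n]}\|$. A short step from $x_{[n]}$ towards $x_I$ keeps all clients outside $I$ below $t_{[n]}$. By convexity, it either lowers the value or lowers the norm without raising the value. This is a contradiction, so $\omega_I=\omega$ and the inequalities follow. ∎

Let $\mathcal F$ be the $\sigma$-algebra generated by $S$ and $(\mathcal D_i)_{i\in S}$. By Lemma 1, $\omega=\omega_S$ is $\mathcal F$-measurable. The trace of the Fisher information in $\mathcal F$ is

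$$\mathcal I(a)=\mathbb E_a\Big\|\mathbb E_a\Big[\sum_is_i\,\Big|\,\mathcal F\Big]\Big\|^2.$$

For deterministic $(x,t)$, put $q_i(x,t)=\Pr_a\{f_i(x)\ge t\}$.

**Lemma 2 (Information Bound).** *The identity $\mathcal I(a)=\sum_i\mathbb E_a\|\mathbb E_a[s_i\mid\mathcal F]\|^2$ holds. Moreover, suppose that for all $i$, $x\in\mathcal K$ and $t\in[-\infty,\infty)$,*

$$\mathbb E_a\big[\|s_i\|^2\mathbf 1\{f_i(x)\ge t\}\big]\le B\big(q_i(x,t)+\eta\big). \tag{5}$$

*Then $\mathcal I(a)\le2B(\mathbb E_a|S|+n\eta)$.*

*Proof.* By Lemma 1,

$$\{S=I\}=\bigcap_{i\in I}\{f_i(x_I)=t_I\}\cap\bigcap_{j\notin I}\{f_j(x_I)<t_I\},$$

and $\omega_I$ depends only on the datasets in $I$. Given $\mathcal F$, the inactive datasets are therefore independent. Each has its original law conditioned on $f_j(x)<t$, evaluated at $(x,t)=\omega$.

Put $\tilde s_i=\mathbb E[s_i\mid\mathcal F]$. Conditional and unconditional independence give, respectively,

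$$\mathbb E\Big\|\sum_i(s_i-\tilde s_i)\Big\|^2=\sum_i\mathbb E\|s_i-\tilde s_i\|^2,\qquad\mathbb E\Big\|\sum_is_i\Big\|^2=\sum_i\mathbb E\|s_i\|^2.$$

Subtracting the first equality from the second proves the identity.

Now condition on all datasets except $\mathcal D_i$. By Lemma 1, the event $A=\{i\in S\}$ equals $\{f_i(x_{-i})\ge t_{-i}\}$ and has probability $q=q_i(\omega_{-i})$. On $A$ we have $\tilde s_i=s_i$. Off $A$ we have $\omega=\omega_{-i}$, so

$$\tilde s_i=\mathbb E[s_i\mid A^c]=-\mathbb E[s_i\mathbf 1_A]/(1-q).$$

If $q\le1/2$, Cauchy–Schwarz gives

$$\mathbb E\|\tilde s_i\|^2\le\Big(1+\frac q{1-q}\Big)\mathbb E[\|s_i\|^2\mathbf 1_A]\le2B(q+\eta).$$

If $q>1/2$, then $\mathbb E\|\tilde s_i\|^2\le\mathbb E\|s_i\|^2\le B(1+\eta)\le2B(q+\eta)$. Take expectations and sum over $i$. ∎

The next lemma converts an information bound into an error bound that holds with high probability.

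**Lemma 3 (Small-Ball Bound).** *Let $w\mapsto a(w)$ be a $C^1$ map on $\{w\in\mathbb R^{d'}:\|w\|\le\varrho\}$ whose Jacobian has operator norm at most $2$. Suppose $\mathcal I(a(w))\le\bar{\mathcal I}$ for all $w$. Draw $w$ from the density $\pi(w)\propto(1-\|w\|^2/\varrho^2)_+$, and then draw the data with parameter $a(w)$. For every $\mathcal F$-measurable $\widehat w$ and every $r>0$,*

$$\Pr\{\|\widehat w-w\|<r\}\le r\Big(\frac3\varrho+\frac{2\sqrt{\bar{\mathcal I}}}{d'}\Big).$$

*Proof.* The field $\psi=(w-\widehat w)/\max\{r,\|w-\widehat w\|\}$ is Lipschitz in $w$ and has norm at most $1$. Its divergence in $w$ is at least $(d'/r)\mathbf 1\{\|w-\widehat w\|<r\}$. Integrating by parts against $\pi(w)\prod_ip_{i,a(w)}$ gives

$$\frac{d'}r\Pr\{\|\widehat w-w\|<r\}\le\int\|\nabla\pi\|+\Big|\mathbb E\Big\langle a'(w)\psi,\sum_is_i\Big\rangle\Big|.$$

The mean of $1-\|w\|^2/\varrho^2$ over the ball is $2/(d'+2)$, so $\int\|\nabla\pi\|\le(d'+2)/\varrho\le3d'/\varrho$. Given $w$, the field $\psi$ is $\mathcal F$-measurable, so the last term is at most $2\sqrt{\bar{\mathcal I}}$. ∎

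### B. Lower bound on the estimation error

**Assumption 1.** Each client has at most $N$ independent samples. For all $a$ in a closed ball $\mathcal B$ of radius $1/(\sigma\sqrt N)$, the score $s$ of each sample satisfies $\mathbb E_ae^{\langle v,s\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

The clients may have different distributions and sample sizes. They share only the parameter.

**Theorem 4 (Universal Ceiling).** *Let Assumption 1 hold. For any local objectives and any $\beta\in(0,1)$, there is an $a\in\mathcal B$ such that, with probability at least $1-\beta$,*

$$\|\widehat x-a\|^2\ge\frac{\beta^2}{169\,\sigma^2}\cdot\frac d{N(d+\log n)}.$$

*Proof.* Take $\mathcal K=\mathcal X$.

*Step 1: Scores.* Put $Y=\|s_i\|^2/(4N\sigma^2)$ and $b=d+\log n$. For an independent standard Gaussian vector $g$,

$$\mathbb Ee^Y=\mathbb E\exp\big(\langle g,s_i\rangle/\sqrt{2N\sigma^2}\big)\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$

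For any event $A$ we have $Y\mathbf 1_A\le b\mathbf 1_A+e^{Y-b}$. Hence (5) holds with $B=4N\sigma^2b$ and $\eta=1/n$.

*Step 2: Active clients.* For $\kappa>0$, replace $f_i$ by $f_i+\kappa\|x\|^2+\kappa^2U_i$. Here the $U_i$ are independent, uniform on $[0,1]$, and appended to the datasets. This does not change the scores.

Almost surely, each active client now satisfies $f_i(x_{-i})>t_{-i}$. It follows that $t_{-i}<t_{[n]}$, since equality and strict convexity would force $x_{-i}=x_{[n]}$ and hence $f_i(x_{-i})\le t_{-i}$.

The convex sets $\{x\in\mathcal X:f_j(x)<t_{[n]}\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. For active $i$, the point $x_{-i}$ lies in all the sets except the $i$th, so the subfamily must include the $i$th. Thus $|S|\le d+1$, and Lemma 2 gives

$$\mathcal I(a)\le8N\sigma^2b(d+2)\le24N\sigma^2bd.$$

*Step 3: Removing the perturbation.* Apply Lemma 3 with $a(w)$ the translation onto $\mathcal B$. The perturbed minimizer $\widehat x_\kappa$ satisfies

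$$\Pr\{\|\widehat x_\kappa-a\|<r\}\le13\,r\sigma\sqrt{Nb/d}.$$

Let $f$ be the unperturbed maximum. Then

$$f(\widehat x_\kappa)+\kappa\|\widehat x_\kappa\|^2\le f(\widehat x)+\kappa\|\widehat x\|^2+\kappa^2.$$

Hence $f(\widehat x_\kappa)\to f(\widehat x)$ and $\|\widehat x_\kappa\|^2\le\|\widehat x\|^2+\kappa$, so $\widehat x_\kappa\to\widehat x$ as $\kappa\to0$. By Fatou's lemma, the probability bound also holds for $\widehat x$. Choose $r$ so that the bound equals $\beta$. It holds on average over the prior, and therefore for some $a$. ∎

For an example within the assumptions of [1], let $\xi\in\{-1,1\}^d$ have independent coordinates and mean $a$. Take $\ell=\|x-\xi\|^2$, with $x$ and $\xi$ ranging over $[-1,1]^d$. Assumption 1 holds around $0$ with $\sigma=2$. The pooled mean has expected excess risk at most $d/(nN)$. In contrast, the worst-case excess risk of $\widehat x$ stays above $c/N$ for all $n\le e^d$.

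The logarithm in Theorem 4 cannot be removed. For a one-dimensional Gaussian mean, the objectives $f_i(x)=(x-\bar\xi_i)^2$ return the midrange of the local means $\bar\xi_i$. Its variance has order $1/(N\log n)$.

## IV. Sharp Rates in Linear Regression

Theorem 4 allows $d+1$ active clients. Under the Wasserstein objectives (4), there can be far fewer. Define

$$L=\log\Big(e+\frac n{1+d/\sqrt N}\Big),\qquad k=\min\Big\{n,\ 1+d\sqrt{\frac L{N+L}}\Big\},\qquad\mathcal R=\min\Big\{1,\ \frac d{k(N+L)}\Big\}.$$

The number $k$ plays the role of the effective number of clients.

### A. Main results

**Theorem 5 (Excess Risk).** *Consider model (3) with any $n,N\ge1$, and let $\beta\in(0,1)$.*

*(i) For all nonrandom radii $\varepsilon_i\ge0$, and for all nonrandom penalties $\rho_i\ge6$, with probability at least $1-\beta$,*

$$\|\widehat x-a\|^2\ge c\beta^2\,\mathcal R/\Gamma.$$

*Here $\Gamma=1$ if the clients share one radius or penalty, and $\Gamma=1+k^{-1}\log(1+L\sqrt{\mathcal R})$ otherwise.*

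*(ii) For zero radii, $\|\widehat x-a\|^2\le C_\beta\mathcal R$ with probability at least $1-\beta$.*

The radii in (i) may be tuned with knowledge of the true distribution. The factor $\Gamma$ never exceeds $1+\log(1+L)$. As we check below, it is bounded by an absolute constant whenever $L\le\max\{d,N^{1/3}\}$.

For $L\le N$ there are three regimes.

| Dimension | Order of $\mathcal R$ | Gain from federation |
|---|---|---|
| $d\le\sqrt{N/L}$ | $d/N$ | a constant factor at most |
| $\sqrt{N/L}\le d\le n\sqrt N$ | $1/\sqrt{NL}$ | that of $d\sqrt{L/N}$ clients |
| $n\sqrt N\le d\le nN$ | $d/(nN)$ | that of all $n$ clients |

Thus the pooled rate is attained only while $n\lesssim1+d/\sqrt N$. For $N=1$, the theorem shows that Chebyshev regression under Gaussian noise has excess risk of order $1/\log(e+n/d)$.

In the middle regime we can identify the constant.

**Theorem 6 (Exact Asymptotics).** *Suppose that $d/\sqrt N\to\infty$, $n\sqrt N/d\to\infty$ and $L=o(N)$. For zero radii,*

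$$\|\widehat x-a\|^2\,\sqrt{N\log(n\sqrt N/d)}\longrightarrow1\quad\text{in probability.}$$

Here $k\gtrsim\sqrt L$, so $\Gamma$ is bounded and no radii improve the order. Halving this excess risk requires raising $n\sqrt N/d$ to the fourth power.

### B. Preliminary estimates

Write $h=\sqrt L$ and $\tau=\sqrt{N+L}$. The ratio of $1+dh/\tau$ to $1+d/\sqrt N$ lies in $[2^{-1/2},h]$. It follows that

$$ne^{-L}\le2k,\qquad\log(en/k)\asymp L, \tag{6}$$

and that $L\le2$ when $k=n$. When $k<n$, we have

$$k\ge\frac{dh}\tau,\qquad\mathcal R=\frac d{k\tau^2}\le\frac1{h\tau}\le\frac1L. \tag{7}$$

In the latter case, $L\le N^{1/3}$ gives $L^2\mathcal R\le L^{3/2}/\sqrt N\le1$, and $L\le d$ gives $L\sqrt{\mathcal R}\le L\sqrt d/\tau\le k$. This proves the claim about $\Gamma$.

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^N$. Denote its density by $\varphi$, its tail by $T(u)=\Pr\{\chi\ge u\}$, and its mode by $\mu=\sqrt{N-1}$. Then

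$$-(\log\varphi)'(u)=(u-\mu)(1+\mu/u). \tag{8}$$

Lemmas 7, 8 and 10 below are proved in the Appendix.

**Lemma 7 (Chi Tails).** *We have $T(\mu)\ge1/2$. For $u=\mu+y$ with $y\ge0$,*

$$\frac{\varphi(u)}{T(u)}\asymp1+y,\qquad\log\frac e{T(u)}\asymp(1+y)^2,\qquad\mathbb E(\chi-u)_+^2\le\frac{C\,T(u)}{(1+y)^2}.$$

*If $u\in\mathbb R$ and $T(u)\ge e^{-L}$, then $u\le\mu+Ch$, and $T(u+A/h)\ge c_AT(u)$ for each $A>0$.*

### C. Lower bound for all radii and penalties

We localize the problem. Put $R=\sqrt{\mathcal R}$ and $a_0=(0,\dots,0,1)$, and let $\mathcal K$ be the ball of radius $R/2$ around $a_0$. In the next two lemmas, $k<n$ and $a$ is a unit vector within $R/4$ of $a_0$. For $x\in\mathcal K$ we write $v=x-a$ and $r=\|v\|$, so that $r^2\le1/(h\tau)$ by (7).

**Lemma 8 (Score of an Active Client).** *Condition (5) holds with $B=Cd\tau^2$ and $\eta=e^{-L}$.*

**Lemma 9 (Number of Active Clients).** *The problem restricted to $\mathcal K$ satisfies $\mathbb E_a|S|\le Ck\Gamma$.*

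*Proof.* Order the clients by decreasing radius, or by increasing penalty. For $t\ge0$, the inequality $f_i(x)\le t$ is equivalent to $\|z_i-X_iv\|\le u_i$, where

$$u_i=\sqrt N\big(\sqrt t-\varepsilon_iV(x)\big)\qquad\text{or}\qquad u_i=\sqrt{Nt\,(1-V(x)^2/\rho_i)}.$$

Thus $u_1\le\dots\le u_n$, and $q_i(x,t)=T(u_i/\sqrt{1+r^2})$ is nonincreasing in $i$.

Let $\Lambda(x,t)=\sum_iq_i(x,t)$. Call $(x,t)\in\mathcal K\times[0,\infty)$ *nearly feasible* if $f_i(x)\le t$ for all but at most one client. Let $\Lambda^*$ be the supremum of $\Lambda$ over nearly feasible pairs. These pairs include $\omega$ and every $\omega_{-i}$.

*Step 1: Reduction to $\Lambda^*$.* Put $q_i^-=q_i(\omega_{-i})$. By Lemma 1, $\mathbb E|S|=\sum_i\mathbb Eq_i^-$ and

$$\sum_i\mathbb E[q_i^-(1-q_i^-)]=\mathbb E\sum_{i\notin S}q_i(\omega)\le\mathbb E\Lambda^*.$$

The terms with $q_i^-\le1/2$ therefore contribute at most $2\mathbb E\Lambda^*$. If $j$ is the largest index with $q_j^->1/2$, monotonicity gives $\Lambda(\omega_{-j})\ge j/2$. So there are at most $2\Lambda^*$ other terms, and $\mathbb E|S|\le4\mathbb E\Lambda^*$.

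*Step 2: A small family of thresholds.* Let $M=1$ for a shared radius or penalty, and $M=1+LR$ otherwise. Fix an integer $K\in[k,n]$. We construct at most $CM$ deterministic vectors $\bar u\in(0,\infty]^n$, each with $\sum_iT(\bar u_i)\ge cK$. They will have the property that, whenever $\Lambda(x,t)\ge C_1K$, one of them satisfies

$$\bar u_i\ge u_i+1/h\qquad\text{for all }i. \tag{9}$$

If $u_K\le\mu$, take $\bar u_i=\mu+1$ for $i\le K$ and $\bar u_i=\infty$ otherwise.

Suppose $u_K>\mu$. For $i\ge K$ we have $u_i=G_i(u_K,V(x))$, where

$$G_i(u,V)=u+\sqrt N(\varepsilon_K-\varepsilon_i)V\qquad\text{or}\qquad G_i(u,V)=u\sqrt{\frac{1-V^2/\rho_i}{1-V^2/\rho_K}}.$$

In both cases $G_i$ increases in $u$, and

$$0\le V\partial_VG_i\le12(G_i-u). \tag{10}$$

In the second case, this follows from $V\partial_V(G_i^2)=2(G_i^2-u^2)/(1-V^2/\rho_K)$ and $V^2/\rho_K\le5/6$.

The range of $\log V$ on $\mathcal K$ has length at most $R$. We can therefore round $V(x)$ up to a value $\bar V\le e^{1/L}V(x)$ from a grid of at most $2+LR$ points in the range of $V$. For a shared radius or penalty, $G_i=u$ and no grid is needed.

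Consider $i\ge K$ with $q_i(x,t)\ge e^{-L}$. Lemma 7 gives $u_i/\sqrt{1+r^2}\le\mu+Ch$. Hence

$$u_i-\frac{u_i}{\sqrt{1+r^2}}\le C\tau r^2\le\frac Ch,\qquad u_i-u_K\le Ch.$$

By (10),

$$G_i(u_K,\bar V)-u_i\le(e^{12/L}-1)(u_i-u_K)\le C/h.$$

The last part of Lemma 7 now shows that, for every $i\ge K$,

$$q_i(x,t)\le C\,T\big(G_i(u_K,\bar V)+1/h\big)+e^{-L}.$$

Sum over $i\ge K$ and use (6). If the absolute constant $C_1$ is large, we obtain

$$\sum_{i\ge K}T\big(G_i(u_K,\bar V)+1/h\big)\ge K.$$

For each grid value, let $u^*$ be the largest number above $\mu$ that satisfies this inequality in place of $u_K$, if there is one. Set $\bar u_i=G_i(u^*,\bar V)+1/h$ for $i\ge K$ and $\bar u_i=\infty$ otherwise. Monotonicity of $G_i$ gives (9).

*Step 3: Few clients can be pulled below their thresholds.* As in [11], we use the constraints imposed by the largest noise terms. Fix $\bar u$ and let $U=\{i:\|z_i\|\ge\bar u_i\}$. Take $K\ge C_0k$ with $C_0$ large. By Chernoff's bound, except with probability $e^{-cK}$, the set $U$ contains two disjoint subsets of a fixed size $b\ge cK$. Choose them as functions of the noise vectors.

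Given the noise, the vectors $\gamma_i=X_i^\top z_i/\|z_i\|$ are independent and standard Gaussian in $\mathbb R^d$. Suppose a nearly feasible pair satisfies (9). Then every client in one of the two subsets obeys

$$\|z_i\|-\langle\gamma_i,v\rangle\le\|z_i-X_iv\|\le u_i\le\|z_i\|-1/h.$$

Summing over that subset gives

$$\frac1b\Big\|\sum_i\gamma_i\Big\|^2\ge\frac b{h^2r^2}\ge\frac{b\tau}h.$$

For each subset, the left side is chi-squared with $d$ degrees of freedom. By (7), the right side is at least $\max\{4d,b\}$ when $C_0$ is large. Such a variable exceeds $y\ge4d$ with probability at most $2^{d/2}e^{-y/4}\le e^{-y/8}$.

A union bound gives $\Pr\{\Lambda^*>C_1K\}\le CMe^{-cK}$ for all integers $K\ge C_0k$. The case $K>n$ is trivial because $\Lambda^*\le n$. Summing over $K$ yields $\mathbb E\Lambda^*\le C(k+\log M)=Ck\Gamma$. ∎

*Proof of Theorem 5(i).* If $k<n$, Lemmas 2, 8 and 9 and (6) give $\mathcal I(a)\le Cd\tau^2k\Gamma$. If $k=n$, the same bound follows from $\mathcal I(a)\le\sum_i\mathbb E\|X_i^\top z_i\|^2=ndN$.

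Apply Lemma 3 with $d'=d-1$, $\varrho=R/8$ and $a(w)=(w,\sqrt{1-\|w\|^2})$. Let $\widehat w$ consist of the first $d-1$ coordinates of the localized solution $x_{[n]}$. If $\|\widehat x-a(w)\|<r\le R/4$, then $\widehat x\in\mathcal K$. Hence $\widehat x=x_{[n]}$ and $\|\widehat w-w\|<r$.

The objectives (4) and the set $\mathcal X$ are invariant under joint rotations of the features and the model. The law of $\|\widehat x-a\|$ is therefore the same for all unit vectors $a$. Consequently, for $r\le R/4$,

$$\Pr\{\|\widehat x-a\|<r\}\le Cr\Big(\frac1R+\sqrt{\frac{k\tau^2\Gamma}d}\Big)\le Cr\sqrt{\Gamma/\mathcal R}.$$

Take $r=c\beta\sqrt{\mathcal R/\Gamma}$. ∎

### D. Upper bound and exact asymptotics

At zero radius, $\widehat v=\widehat x-a$ minimizes $F(v)=\max_i\|z_i-X_iv\|$ over a convex set containing the unit ball. Let $g_1,\dots,g_n\in\mathbb R^N$ and $\gamma\in\mathbb R^d$ be further independent standard Gaussian vectors. For $t>0$, define

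$$\Delta_t(r)=\Big(\sum_i(\|z_i+rg_i\|-t)_+^2\Big)^{1/2}-r\|\gamma\|.$$

For fixed $r$, the sum has the law of $(1+r^2)D(t/\sqrt{1+r^2})$. Here $D(u)=\sum_{i=1}^n(\chi_i-u)_+^2$, with independent copies $\chi_i$ of $\chi$.

**Lemma 10 (Gaussian Comparison).** *The function $\Delta_t$ is convex. For every compact interval $I\subset[0,\infty)$ and every $r>0$,*

$$\Pr\Big\{\min_{\|v\|\in I}F(v)\le t\Big\}\le2\Pr\Big\{\min_I\Delta_t\le0\Big\},\qquad\Pr\Big\{\min_{\|v\|\le r}F(v)>t\Big\}\le2\Pr\{\Delta_t(r)>0\}.$$

Let $0<r_0<r_1\le1$. If the convex set $\{F\le t\}$ meets the ball of radius $r_0$ and misses the sphere of radius $r_1$, then $\|\widehat v\|<r_1$. Therefore

$$\Pr\{\|\widehat v\|\ge r_1\}\le2\Pr\{\Delta_t(r_0)>0\}+2\Pr\{\Delta_t(r_1)\le0\}. \tag{11}$$

*Proof of Theorem 5(ii).* Since $\|\widehat v\|\le3$, we may assume that $\mathcal R$ is smaller than a constant depending on $\beta$. In particular, $\mathcal R=d/(k\tau^2)$.

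*Case 1: $dh/\tau\le1/2$.* Here $k\le3/2$ and $N\ge(4d^2-1)L$. Thus $N\ge4d$, $\mathcal R\asymp d/N$, and $\log n\le CN$ by (6).

Let $j$ maximize $\|z_j\|$. The inequality $F(\widehat v)\le F(0)=\|z_j\|$ gives

$$\|X_j\widehat v\|^2\le2\|X_j^\top z_j\|\,\|\widehat v\|.$$

The matrix $X_j$ is standard Gaussian and independent of the noise, so

$$\mathbb E\|X_j^\top z_j\|^2\le Cd(N+\log n)\le CdN.$$

Its least singular value is below $\sqrt N-\sqrt d-y$ with probability at most $e^{-y^2/2}$ [19]. It is also almost surely positive, which handles the finitely many small values of $N$. Hence it is at least $c_\beta\sqrt N$ with probability at least $1-\beta/2$. Markov's inequality now gives $\|\widehat v\|^2\le C_\beta d/N$ with probability at least $1-\beta$.

*Case 2: $dh/\tau>1/2$.* Here $k\le3dh/\tau$, so

$$1/h\le3\mathcal R\tau,\qquad k/h^2\le9d\mathcal R. \tag{12}$$

Choose $u_0\ge\mu$ with $nT(u_0)=k/2$. By (6) and Lemma 7, $1+u_0-\mu\asymp h$. Since $u_0$ is at least the median of $\chi$, this gives $u_0\asymp\tau$. Lemma 7 and (12) also give $\mathbb ED(u_0)\le Cd\mathcal R$.

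Set $r_0^2=A_0\mathcal R$ and $t=u_0\sqrt{1+r_0^2}$. We have $\|\gamma\|^2\ge c_\beta d$ with probability at least $1-\beta/8$. For $A_0=A_0(\beta)$ large, Markov's inequality therefore gives $\Pr\{\Delta_t(r_0)>0\}\le\beta/4$.

Next, with probability at least $1-\beta/8$, at least $c_\beta k$ of the $\chi_i$ exceed $u_0-C_\beta/h$. For large $k$, this follows from Chebyshev's inequality. For bounded $k$, one exceedance suffices. The function $\log(1-T)$ is concave because $\varphi$ is log-concave, and its slope at $u_0$ is at least $\varphi(u_0)\ge ch/n$. Thus $\Pr\{\max_i\chi_i\le u_0-A/h\}\le e^{-cA}$, as required.

Set $r_1^2=A_1\mathcal R$ with $A_1\ge2A_0$. We have $r_1\le1$ because $\mathcal R$ is small, and

$$u_1:=\frac t{\sqrt{1+r_1^2}}\le u_0(1-r_1^2/8)\le u_0-cA_1\mathcal R\tau.$$

For large $A_1$, the preceding event and (12) give

$$D(u_1)\ge c_\beta kA_1^2\mathcal R^2\tau^2=c_\beta A_1r_1^2d.$$

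Since $\mathbb E\|\gamma\|^2=d$, a large $A_1=A_1(\beta)$ gives $\Pr\{\Delta_t(r_1)\le0\}\le\beta/4$. Now apply (11). ∎

*Proof of Theorem 6.* We have $L\sim\log(n\sqrt N/d)\to\infty$. Put $k_*=2d\sqrt{L/N}$, so that $k_*\to\infty$ and $\log(n/k_*)\sim L$. Choose $u_0=\mu+y$ with $nT(u_0)=k_*$.

By Lemma 7, $y\asymp h=o(\mu)$. The factor $1+\mu/u$ in (8) is therefore $2-o(1)$ on $[\mu,u_0+1]$. Since $\varphi(\mu)\asymp1$ and $T(u_0)\asymp\varphi(u_0)/y$, integrating (8) gives $\log(1/T(u_0))\sim y^2$. Hence $y\sim h$, and

$$\varphi\big(u_0+s/(2h)\big)/\varphi(u_0)\to e^{-s}$$

locally uniformly in $s$. For $s\ge0$, (8) shows that this ratio is eventually at most $e^{-s/3}$.

Dominated convergence gives $n\varphi(u_0)\sim2hk_*$. For fixed $b$ and $u=u_0+(b+o(1))/(2h)$, it also gives

$$\mathbb ED(u)\sim\frac{2e^{-b}k_*}{4L}=\frac{e^{-b}d}{\sqrt{NL}},\qquad\operatorname{Var}D(u)=O(k_*/L^2).$$

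The relative variance is $O(1/k_*)$ and tends to zero.

For fixed $\lambda>0$, let $r(\lambda)^2=\lambda/\sqrt{NL}$, and let $t=u_0+b/(2h)$. Since $t\sim\sqrt N$,

$$\frac t{\sqrt{1+r(\lambda)^2}}=u_0+\frac{b-\lambda+o(1)}{2h}.$$

As $\|\gamma\|^2/d\to1$, we obtain

$$\frac{\sum_i(\|z_i+r(\lambda)g_i\|-t)_+^2}{r(\lambda)^2\|\gamma\|^2}\longrightarrow e^{\lambda-\log\lambda-b}\quad\text{in probability.}$$

The function $\lambda-\log\lambda$ has its unique minimum, equal to $1$, at $\lambda=1$. Given $0<\lambda_-<1<\lambda_+$, choose $b$ with $1<b<\lambda_\pm-\log\lambda_\pm$. With probability tending to one, $\Delta_t(r(1))<0<\Delta_t(r(\lambda_\pm))$. By convexity, $\Delta_t$ is then positive on $[0,r(\lambda_-)]$.

By Lemma 10, with probability tending to one, $F(\widehat v)\le t$ and $F>t$ on the ball of radius $r(\lambda_-)$. Together with (11), this gives $r(\lambda_-)<\|\widehat v\|<r(\lambda_+)$. ∎

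## V. Recovering the Pooled Estimate

The loss of accuracy comes from minimizing the certificate exactly. It can be avoided by minimizing the average loss under a relaxed worst-client constraint, as proposed for minimax fairness in [20].

Consider the setting of [1, Theorem 5]. The sample space is compact, $\ell$ is $L_\xi$-Lipschitz in $\xi$, and the true distribution $\mathbb P$ is a mixture of the client distributions $\mathbb P_i$. Let $\widehat J^\star$ be the value of (1) with the first choice in (2), and put $\bar\varepsilon=\max_i\varepsilon_i$. Let $\widetilde x$ minimize the pooled empirical loss over

$$\big\{x\in\mathcal X:\max_if_i(x)\le\widehat J^\star+3L_\xi\bar\varepsilon\big\}.$$

**Proposition 11 (Certified Pooling).** *On the event that $\mathbb P_i\in\mathcal W_i$ for all $i$,*

$$\mathbb E_{\mathbb P}[\ell(\widetilde x,\xi)]\le\widehat J^\star+3L_\xi\bar\varepsilon.$$

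*If the $\mathbb P_i$ coincide, then on the same event $\widetilde x$ minimizes the pooled empirical loss over all of $\mathcal X$.*

*Proof.* The first claim follows from $\mathbb P\in\mathcal W_{\mathrm G}$. For the second, let $\overline{\mathbb P}\in\mathcal W_{\mathrm G}$ be the pooled empirical distribution, and let $\bar x$ minimize its expected loss. Each $\mathbb Q\in\mathcal W_i$ satisfies $W_p(\mathbb Q,\mathbb P)\le2\bar\varepsilon$. Convexity of $W_p^p$ gives $W_p(\overline{\mathbb P},\mathbb P)\le\bar\varepsilon$. Hence

$$\max_if_i(\bar x)-3L_\xi\bar\varepsilon\le\mathbb E_{\overline{\mathbb P}}[\ell(\bar x,\xi)]\le\mathbb E_{\overline{\mathbb P}}[\ell(\widehat x,\xi)]\le\widehat J^\star.$$

So $\bar x$ is feasible. ∎

The added slack has the same order as the term $2L_\xi\bar\varepsilon$ already present in [1, Theorem 5]. In the example following Theorem 4, $\widetilde x$ is the pooled mean on the coverage event. The rule escapes that theorem because it sums over clients and so is not of the form (1).

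## VI. Conclusion

A worst-case mixture learns only through its active clients, and local Wasserstein balls do not remove this bottleneck. For every convex loss, the error eventually decreases at most logarithmically in the number of clients. In Gaussian regression, the full benefit of federation ends at about $1+d/\sqrt N$ clients.

One gap remains in Theorem 5. When the radii or penalties differ and $L>\max\{d,N^{1/3}\}$, the two bounds may differ by a factor of order $\log\log n$. The sharp rates assume identical clients with equal sample sizes, whereas Theorem 4 does not. All results concern exact minimizers, and it is open whether stopping a federated algorithm early recovers part of the pooled accuracy.

## Appendix: Proofs of Lemmas 7, 8 and 10

### A. Proof of Lemma 7

The factor $1+\mu/u$ in (8) lies in $[1,2]$ for $u\ge\mu$ and exceeds $2$ for $0<u<\mu$. Thus $\varphi(\mu-y)\le\varphi(\mu+y)$ for $y\ge0$, and $T(\mu)\ge1/2$.

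For $u=\mu+y$ and $s\ge0$, integrating (8) gives

$$e^{-2ys-s^2}\le\varphi(u+s)/\varphi(u)\le e^{-ys-s^2/2}.$$

Integration against $ds$ and $s^2ds$ yields the first and third estimates. Integrating $\varphi/T=-(\log T)'$ from $\mu$ to $u$ yields the second.

If $T(u)\ge e^{-L}$, the second estimate gives $u\le\mu+Ch$. Below $\mu$, the ratio $\varphi/T$ is at most its value at $\mu$. It is therefore at most $C(h+A)$ on $[u,u+A/h]$, which gives $T(u+A/h)\ge e^{-CA(1+A)}T(u)$. ∎

### B. Proof of Lemma 8

Drop the client index. The score is $s=X^\top z$. Let $g=Xv/r$, using any unit vector in place of $v/r$ if $r=0$. With $\tan\phi=r$, the vectors

$$\zeta=z\cos\phi-g\sin\phi,\qquad\zeta'=z\sin\phi+g\cos\phi$$

are independent and standard Gaussian. The event $A=\{f(x)\ge t\}$ depends only on $\|\zeta\|$.

Averaging over the directions orthogonal to $v$ gives $\mathbb E[\|s\|^2\mid z,g]=(d-1)\|z\|^2+\langle g,z\rangle^2$. Moreover,

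$$\langle g,z\rangle=\langle\zeta,\zeta'\rangle\cos2\phi+(\|\zeta'\|^2-\|\zeta\|^2)\sin\phi\cos\phi.$$

Averaging over $\zeta'$, we obtain

$$\mathbb E[\|s\|^2\mid\zeta]\le d\|\zeta\|^2+r^2(d+1)N+r^2(\|\zeta\|^2-N)^2.$$

Put $Y=\big|\|\zeta\|-\mu\big|/h$. Then $\|\zeta\|\le\tau(1+Y)$ and $\big|\|\zeta\|^2-N\big|\le Ch\tau(1+Y)^2$. Since $r^2h^2\le1$, the conditional expectation is at most $Cd\tau^2(1+Y)^4$.

Lemma 7 and the inequality $\varphi(\mu-y)\le\varphi(\mu+y)$ give $\Pr\{Y>y\}\le Ce^{-cLy^2}$. Splitting at a large absolute constant therefore yields

$$\mathbb E[(1+Y)^4\mathbf 1_A]\le C\big(\Pr(A)+e^{-L}\big).\qquad∎$$

### C. Proof of Lemma 10

We use the following form of Gordon's comparison theorem [16, Theorem 3]. Let $G$, $g$ and $\gamma$ have independent standard Gaussian entries. Let $S_v,S_w$ be compact, and let $\psi$ be continuous. Define

$$\Phi=\min_{v\in S_v}\max_{w\in S_w}\{w^\top Gv+\psi(v,w)\},\qquad\Phi'=\min_{v\in S_v}\max_{w\in S_w}\{\|v\|g^\top w+\|w\|\gamma^\top v+\psi(v,w)\}.$$

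Then $\Pr\{\Phi<b\}\le2\Pr\{\Phi'\le b\}$ for all $b$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr\{\Phi>b\}\le2\Pr\{\Phi'\ge b\}$.

Stack the clients' data, condition on $z$, and take

$$G=-X,\qquad S_v=\{\|v\|\in I\},\qquad S_w=\{\|w\|\le1\},\qquad\psi=w^\top z-t\sum_i\|w_i\|.$$

The function $t\sum_i\|w_i\|$ is the support function of $\mathcal C=\{\zeta:\max_i\|\zeta_i\|\le t\}$. Hence $\Phi=\min_v\operatorname{dist}(z-Xv,\mathcal C)$, which vanishes exactly when $\min_{\|v\|\in I}F(v)\le t$.

In $\Phi'$, the best $v$ of norm $r$ is $-r\gamma/\|\gamma\|$, whatever $w$ is. Therefore

$$\Phi'=\min_{r\in I}\big(\operatorname{dist}(z+rg,\mathcal C)-r\|\gamma\|\big)_+=\min_{r\in I}\Delta_t(r)_+.$$

Let $b\downarrow0$ in the two inequalities, with $I=[0,r]$ in the second, and average over $z$. Finally, $\Delta_t$ is convex because the distance to a convex set is convex. ∎
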